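# Minimax Regret of Online Trading with Side Information by the Method of Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of online trading against an arbitrary class of stationary strategies that use side information. The answer is an explicit quantity built from the binary trees shattered by the class. It is valid at every horizon, with no assumption on the curvature of the gain or on the entropy of the class. It covers concave utilities with convex trading costs, all metric losses, and all proper scoring rules away from the boundary. A formula of the same kind gives the minimax regret of universal portfolios with side information, and hence of sequential prediction under logarithmic loss, for every class and any fixed number of stocks. The upper bounds are attained by best response to calibrated forecasts. For classes containing the constant strategies, one forecaster serves any countable family of traders, each at his own minimax rate.

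## 1. Introduction

Sequential forecasts matter because decisions are based on them. The classical requirement on a forecaster is calibration (Dawid, 1982): on the rounds selected by a checking rule, outcomes should agree with forecasts on average. No deterministic forecaster meets it on all sequences (Oakes, 1985), but a randomizing one does (Foster and Vohra, 1998; Kakade and Foster, 2004). The same is true of any test expressed by a supermartingale (Vovk and Shafer, 2005).

V'yugin and Trunov (2012) applied calibration to trading. Their trader sees a signal, computes a calibrated forecast of the price, and takes the best response. His regret is $O(n^{3/4+\epsilon})$ against a ball in a reproducing kernel Hilbert space, and $o(n)$ against each continuous stationary strategy. They treat one stock and a linear gain, and they point to the portfolios of Cover (1991) and Cover and Ordentlich (1996) as a further case.

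Two general questions lie behind that work. Given a gain function and a class of strategies, what is the least possible regret? Does best response to calibrated forecasts attain it?

The first question has been answered for particular gains. Classification is governed by the Littlestone dimension (Ben-David et al., 2009), and linear gains by its scale-sensitive version (Rakhlin et al., 2015). Rakhlin and Sridharan (2014, 2015a) found the rates for losses with prescribed curvature; see also Jia et al. (2025b). For general bounded losses, Raman et al. (2025) characterize when the regret is sublinear, but their upper and lower bounds can differ by a power of $n$.

The logarithmic gain of portfolio theory has been harder. Its regret equals a Shtarkov sum over all outcome sequences (Shtarkov, 1987; Liu et al., 2024), and the problem is to evaluate this sum from the geometry of the class (Cesa-Bianchi and Lugosi, 2001; Rakhlin and Sridharan, 2015b). Bilodeau et al. (2020) proved that uniform sequential entropy cannot do this. Jia et al. (2025a) used the entropy of square roots and obtained matching bounds, up to logarithms, in the Donsker regime. For larger classes their bounds need not match.

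On the second question, ordinary calibration error is too large a quantity to give optimal regret: its minimax exponent exceeds $0.58$ (Noarov, 2026). Chernov and Vovk (2009) handle several mixable losses with one forecaster. Frongillo et al. (2026) and Liu et al. (2026) obtain fast rates simultaneously for broad families of proper losses.

We answer both questions up to logarithmic factors. To each pair of positions $a,b$ we attach a number $h_m(a,b)$, defined by comparing a variance with a drift. It measures the difficulty of choosing between $a$ and $b$ for $m$ rounds. Theorem 2 says that, for every regular game and every class $\mathcal F$, the minimax regret is within logarithmic factors of

$$
H_n(\mathcal F)=\max_{1\le k\le n}\ \ \max_{\substack{\text{trees of depth }k\\ \text{shattered by }\mathcal F}}\ \ k\min_{\text{nodes }(x,a,b)}h_{n/k}(a,b). \tag{1}
$$

Regularity is a condition on a single round. Theorem 4 gives the corresponding result for portfolios, where the weight of a pair is

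$$
\rho_m(a,b)=\min\{1,\ m|a-b|,\ \sqrt m\,|\sqrt a-\sqrt b|\}. \tag{2}
$$

Thus a nearly worst market divides time into equal blocks and, in each block, repeats one signal and sets two positions against each other. Theorem 3 shows that one sequence of forecasts gives countably many traders their own minimax rates at all horizons. Unlike the two papers of 2026 just cited, it concerns countable families of games, but the classes are arbitrary and the games need only be regular.

The proofs use several known devices. The experts with corrections and the block construction come from Littlestone (1988), Ben-David et al. (2009) and Daniely et al. (2015). Chaining with a negative drift is due to Rakhlin and Sridharan (2014). The definition of $h_m$ is a pairwise form of the Bernstein condition (see van Erven et al., 2015). The new step is to chain along *sets* of positions that are pairwise easy to choose between, and to let the forecast select a representative of each set. This requires no metric, which matters because $h_m$ need not satisfy the triangle inequality.

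Section 3 contains the calibration theorem, and Sections 4–6 contain the main results. Section 7 gives a class on which we improve both of the entropy bounds above by a power of $n$, and shows that regularity cannot be dropped.

## 2. Preliminaries

A *game* consists of compact metric spaces $A$ of positions and $Y$ of outcomes, and a continuous gain $g:A\times Y\to\mathbb R$. Distributions on $A$ and $Y$ are finitely supported, and $g$ is extended to them by expectation. Signals come from an arbitrary set $X$.

A *stationary strategy* is a function $f:X\to A$. For a nonempty class $\mathcal F$ of such functions, put $\mathcal F(x)=\{f(x):f\in\mathcal F\}$. Throughout, $n\ge2$, $\ln^+u=\max\{0,\ln u\}$, and $C$ is an absolute constant that may change from line to line.

> **Trading protocol.**
> FOR $t=1,2,\dots$
> *Market* shows a signal $x_t\in X$.
> *Trader* chooses a distribution $\pi_t$ on $A$.
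> *Market* chooses $y_t\in Y$, and *Trader* gains $g(\pi_t,y_t)$.
> ENDFOR

The minimax regret is

$$
R_n(\mathcal F)=\inf_{\text{Trader}}\ \sup_{0\le s\le n}\ \sup_{x_1,y_1,\dots,x_s,y_s}\ \sup_{f\in\mathcal F}\ \sum_{t\le s}\bigl(g(f(x_t),y_t)-g(\pi_t,y_t)\bigr).
$$

If $A$ is convex and $g$ is concave in the position, *Trader* can replace $\pi_t$ by its mean.

A *forecast* is a distribution $p$ on $Y$. Fix a best response $a^*(p)$ maximizing $g(\cdot,p)$. If every value of $\mathcal F$ is a best response to some forecast, then *Market* can prolong any play without lowering the regret, so $R_n$ is the usual value with exactly $n$ rounds. Define

$$
e_p(a)=g(a^*(p),p)-g(a,p),\qquad \Delta(a,b)=\max_y|g(a,y)-g(b,y)|,
$$

and let $v_p(a,b)$ be the variance of $g(a,y)-g(b,y)$ under $p$. For real $m\ge1$, let $h_m(a,b)$ be the least $h\ge\Delta(a,b)$ such that

$$
v_p(a,b)\le h\,\bigl(e_p(a)+e_p(b)\bigr)+h^2/m\qquad\text{for all }p. \tag{3}
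$$

Consider a complete binary tree of depth $k$. Each internal node carries a triple $(x,a,b)$ with $a\ne b$, and its two outgoing edges carry $a$ and $b$. The class $\mathcal F$ *shatters* the tree if, for every path from the root to a leaf, some $f\in\mathcal F$ has $f(x)$ equal to the label of the chosen edge at every node of the path.

When $\mathcal F$ takes finitely many values, $H_n(\mathcal F)$ is defined by (1), with $H_n=0$ if no tree is shattered. Other classes will be rounded in Section 4.

The game is *$\kappa$-regular* on $B\subseteq A$, where $\kappa\ge1$, if for all $a,b\in B$ and all distributions $\pi$ on $A$,

$$
\max_y\bigl(\max\{g(a,y),g(b,y)\}-g(\pi,y)\bigr)\ge\Delta(a,b)/\kappa. \tag{4}
$$

This says that no move is almost as good as the better of two positions on every outcome. Here are three families of regular games.

*Trading in $d$ stocks.* Let $A=Y=[-1,1]^d$, where $y$ is the vector of price changes, and let $g(a,y)=U(a\cdot y-\psi(a))$. The utility $U$ is concave with slopes in $[u_0,u_1]$, $u_0>0$. The cost $\psi$ of opening and closing a position is convex and $\gamma$-Lipschitz in $\ell_1$, with $\gamma<1$.

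By concavity we may replace $\pi$ by its mean $z$. One of the two positions, say $a$, has $\|a-z\|_1\ge\|a-b\|_1/2$. At $y=\operatorname{sign}(a-z)$ it gains at least $u_0(1-\gamma)\|a-z\|_1$ more than $z$. Since $\Delta(a,b)\le u_1(1+\gamma)\|a-b\|_1$, condition (4) holds with $\kappa=2u_1(1+\gamma)/(u_0(1-\gamma))$.

*Metric losses.* Let $A\subseteq Y$ and $g(a,y)=-\operatorname{dist}(a,y)$. The regrets at $y=a$ and $y=b$ add up to at least $\operatorname{dist}(a,b)=\Delta(a,b)$, so $\kappa=2$.

*Proper scoring rules.* Let $Y$ be finite, and let each position in $B$ be a best response to a forecast whose probabilities are all at least $\alpha$. Let $r$ be the left side of (4). The function $g(\pi,y)+r-g(a,y)$ is nonnegative and has mean at most $r$ under the forecast for $a$. It is therefore at most $r/\alpha$, and it dominates $g(b,y)-g(a,y)$. By symmetry, $\kappa=1/\alpha$.

## 3. Calibration along chains of checking rules

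In this section $Y$ is finite, and the forecasts that are announced have full support.

> **Prediction protocol.**
> FOR $t=1,2,\dots$
> *Market* shows a signal $x_t$.
> *Forecaster* draws a forecast $p_t$ at random.
> *Market* chooses $y_t$, knowing the past and the law of $p_t$, but not the draw.
> ENDFOR

A *test* is a nonnegative function $M$ of finite histories $\omega$ such that $\sum_yp(y)M(\omega,x,p,y)\le M(\omega)$ for all $\omega,x,p$. We write $M_s$ for its value after $s$ rounds. A test designed for $n$ rounds is kept constant afterwards.

The first lemma is known in substance (Vovk and Shafer, 2005).

**Lemma 1.** *For every test $M$ and $\epsilon>0$, Forecaster has a strategy such that, against any Market,*

$$
\mathbb EM_s\le(1+\epsilon)M_0,\qqu\Pr\{\sup\nolimits_sM_s>u\}\le(1+\epsilon)M_0/u .
$$

*Proof.* Choose $\epsilon_t>0$ with $\prod_t(1+\epsilon_t)\le1+\epsilon$. By compactness there is a finite set $P_t$ of forecasts such that every distribution $q$ satisfies $q\le(1+\epsilon_t)p$ coordinatewise for some $p\in P_t$. For this $p$,

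$$
\sum_yq(y)M(\omega,x,p,y)\le(1+\epsilon_t)M(\omega).
$$

The minimax theorem gives a distribution on $P_t$ under which the mean of $M(\omega,x,p,y)$ is at most $(1+\epsilon_t)M(\omega)$ for every $y$. If *Forecaster* uses it, then $M_s/\prod_{t\le s}(1+\epsilon_t)$ is a nonnegative supermartingale. Both claims follow, the second by Ville's inequality. $\triangle$

We now construct a test that controls the regret against a whole class.

**Theorem 1.** *Let $\mathcal F$ take values in a finite set $B\subseteq A$. Put*

$$
H=H_n(\mathcal F),\qquad J=\lceil\log_2n\rceil,\qquad \Lambda=\ln(n|B|+1).
$$

*Let $\epsilon\ge0$, and let $a^0_t\in\mathcal F(x_t)$ be a function of $(x_t,p_t)$ such that $e_{p_t}(a_t^0)\le e_{p_t}(a)+\epsilon$ for all $a\in\mathcal F(x_t)$. There is a test $M$ with $M_0\le1$ such that, for every history of length $s\le n$ and every $f\in\mathcal F$,*

$$
\sum_{t\le s}\bigl(g(f(x_t),y_t)-g(a^0_t,y_t)-e_{p_t}(a_t^0)\bigr)\le n\epsilon+30J^2\Lambda H+8JH\ln^+M_s. \tag{5}
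$$

We first prove two lemmas, which are used again in Section 6.

**Lemma 2.** *Let $\mathcal F$ take values in a finite set $B$, and call some unordered pairs of distinct elements of $B$ heavy. Suppose that $\mathcal F$ shatters no tree of depth $k$ whose pairs are all heavy. Then there are at most $(n|B|+1)^{k-1}$ rules with the following properties.*

- *Each rule maps $x_1,\dots,x_t$, $t\le n$, to a set $S_t\subseteq B$ containing no heavy pair.*
- *For all $f\in\mathcal F$ and $x_1,\dots,x_n$, some rule has $f(x_t)\in S_t$ for every $t$.*

*For $k=1$, the only rule is $S_t=\mathcal F(x_t)$.*

*Proof.* For $\mathcal G\subseteq\mathcal F$, let $L(\mathcal G)$ be the largest depth of a tree with heavy pairs shattered by $\mathcal G$, and put $L(\emptyset)=-1$. Write $\mathcal G_{x,a}=\{f\in\mathcal G:f(x)=a\}$. Define $S(\emptyset,x)=\emptyset$ and, for nonempty $\mathcal G$,

$$
S(\mathcal G,x)=\{a:L(\mathcal G_{x,a})=L(\mathcal G)\}.
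$$

This set contains no heavy pair. Otherwise, joining the two corresponding trees at the root $x$ would give depth $L(\mathcal G)+1$.

A rule is specified by at most $k-1$ corrections $(t,a)$ with distinct times. It starts from $\mathcal G=\mathcal F$. At a correction it outputs $\{a\}$ and replaces $\mathcal G$ by $\mathcal G_{x_t,a}$. At other times it outputs $S(\mathcal G,x_t)$.

Given $f$, make the correction $(t,f(x_t))$ exactly when $f(x_t)\notin S(\mathcal G,x_t)$. Then $f$ stays in $\mathcal G$, and each correction lowers $L(\mathcal G)$. Hence there are at most $k-1$ corrections. $\triangle$

**Lemma 3.** *Let $J,\Lambda\ge1$, $\sigma>0$ and $\sigma_j=2^{-j}\sigma$. For each $j=0,\dots,J$, consider a nonempty family of at most $\exp(2^{j+1}\Lambda)$ sequences $(\zeta_t)$. Suppose that $\zeta_t$ is a function of the history through round $t$, and that $\exp(\zeta_t/\sigma_j)$ always has mean at most $1$ when $y_t\sim p_t$. There is a test with $M_0\le1$ such that, for every choice of one sequence $\zeta^j$ from each family,*

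$$
\sum_{j=0}^J\sum_{t\le s}\zeta_t^j\le\sigma\,(7J\Lambda+2\ln^+M_s).
$$

*Proof.* Average $\exp(\sum_{t\le s}\zeta_t/\sigma_j)$ over the $j$th family, multiply by $2^{-j-1}$, and sum over $j$. This defines a test $M$. Each summand is at most $M_s$, so

$$
\sum_{t\le s}\zeta^j_t\le\sigma_j\bigl(2^{j+1}\Lambda+(j+1)\ln2+\ln^+M_s\bigr).
$$

The sum over $j$ is at most $\sigma(2(J+1)\Lambda+4\ln2+2\ln^+M_s)$. $\triangle$

*Proof of Theorem 1.* If $H=0$, all positions in $\mathcal F(x)$ have the same gains, and (5) is trivial. Assume $H>0$.

For $j=0,\dots,J$, put $k_j=\min\{2^j,n\}$ and $\tau_j=H/k_j$. Call a pair heavy at level $j$ if $h_{n/k_j}(a,b)>\tau_j$. By (1), Lemma 2 applies with $k=k_j$. By (3), any $a,b$ in a set produced at level $j$ satisfy

$$
\Delta(a,b)\le\tau_j,\qquad v_p(a,b)\le\tau_j\bigl(e_p(a)+e_p(b)+H/n\bigr)\quad\text{for all }p. \tag{6}
$$

A *chain of level $j$* is a list $(S^0,\dots,S^j)$ containing one rule from each level up to $j$. There are at most $\exp(2^{j+1}\Lambda)$ such chains.

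Fix a chain and a round, and omit the index $t$. Put $I^j=S^0\cap\dots\cap S^j$, so that $a^0\in I^0=\mathcal F(x)$. For $j\ge1$, let $a^j$ minimize $e_p$ on $I^j$, with ties broken by a fixed order. Define

$$
\xi^j=g(a^j,y)-g(a^{j-1},y)+e_p(a^j)-e_p(a^{j-1}),
$$

$$
\zeta^j=\xi^j-\frac{e_p(a^{j-1})+e_p(a^j)+H/n}{2J}.
$$

Put $\zeta^j=0$ if $j=0$ or $I^j$ is empty. The quantity $\xi^j$ is the calibration error for a checking rule that compares two consecutive positions of the chain.

Take $\sigma=4JH$. For $j\ge1$ we have $k_{j-1}=2^{j-1}$, so $\sigma_j=2J\tau_{j-1}$. Under $p$, the variable $\xi^j$ has mean zero. Since $a^{j-1},a^j\in S^{j-1}$, we have $|\xi^j|\le2\tau_{j-1}\le\sigma_j$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$, together with (6), gives

$$
\ln\mathbb E_p\exp(\xi^j/\sigma_j)\le\frac{v_p(a^{j-1},a^j)}{\sigma_j^2}\le\frac{e_p(a^{j-1})+e_p(a^j)+H/n}{2J\sigma_j}.
$$

So Lemma 3 applies. Let $M$ be its test.

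Now fix a history and $f\in\mathcal F$. At every level, choose a rule whose sets contain the values $f(x_t)$. All the sets $I^j$ are then nonempty, and each contains $a^J$. Hence $e_p(a^j)\le e_p(a^J)+\epsilon$ for $j=0,\dots,J$.

The terms subtracted in $\zeta^1,\dots,\zeta^J$ therefore add up to at most $e_p(a^J)+\epsilon+H/(2n)$. The terms $\xi^j$ telescope, and we obtain

$$
\sum_j\zeta^j\ge g(a^J,y)-g(a^0,y)-e_p(a^0)-\epsilon-\frac H{2n}.
$$

Both $f(x)$ and $a^J$ lie in $S^J$, so (6) gives $g(f(x),y)\le g(a^J,y)+H/n$. Summing over the rounds and using Lemma 3, we bound the left side of (5) by

$$
n\epsilon+\tfrac32H+28J^2\Lambda H+8JH\ln^+M_s.\qquad\triangle
$$

## 4. Competing with stationary strategies from an arbitrary class

We return to a general compact outcome space.

**Theorem 2.** *Let $\mathcal F$ take values in a finite set $B\subseteq A$. In every game,*

$$
R_n(\mathcal F)\le40\,\lceil\log_2n\rceil^2\,\ln(n|B|+1)\,H_n(\mathcal F). \tag{7}
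$$

*If the game is $\kappa$-regular on $B$, then also*

$$
R_n(\mathcal F)\ge\frac{H_n(\mathcal F)}{129\,\kappa}. \tag{8}
$$

*Proof.* We begin with (7). By uniform continuity, outcomes can be rounded to a finite subset of $Y$ with an arbitrarily small change in all gains. Restricting $Y$ does not increase $h_m$. So we may assume that $Y$ is finite.

Apply Theorem 1 with $\epsilon=0$, and let *Trader* play $a^*(p_t)$. His regret against $f$ is the left side of (5) plus

$$
D_s=\sum_{t\le s}\bigl(g(a_t^0,y_t)+e_{p_t}(a^0_t)-g(a^*(p_t),y_t)\bigr).
$$

The increments of $D$ are bounded and have mean zero under the forecasts. For a large constant $K$, the process $\Phi=K+D+8JHM$ is therefore a test for $n$ rounds. Since $\ln^+M\le M$, the regret is at most $30J^2\Lambda H+\Phi_s-K$.

Apply Lemma 1 to $\Phi$ with a parameter $\epsilon'>0$. On every fixed sequence of signals and outcomes, the expected regret is at most

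$$
30J^2\Lambda H+8JH+\epsilon'(K+8JH).
$$

The law $\pi_t$ of $a^*(p_t)$ depends only on $x_1,y_1,\dots,x_t$. Playing $\pi_t$ gives the same bound in the trading protocol. Letting $\epsilon'\to0$ proves (7).

For (8), let $r_m(a,b)$ be the minimax regret $R_m$ of the two constant strategies $a$ and $b$.

**Lemma 4.** *If $1\le k\le n$, $m=\lfloor n/k\rfloor$ and $a,b\in B$, then $h_{n/k}(a,b)\le129\,\kappa\,r_m(a,b)$.*

*Proof.* Put $\tau=\kappa r_m(a,b)$. Since $r_m\ge r_1$, condition (4) gives $\tau\ge\Delta(a,b)$. We verify (3) with $h=129\tau$.

Fix $p$, and write $v=v_p(a,b)$ and $\bar e=e_p(a)+e_p(b)$. We may assume $v>0$. As $v\le\tau^2$, the integer $s=\lceil256\tau^2/v\rceil$ is at most $257\tau^2/v$. If $s>m$, then

$$
v\le257\tau^2/m\le514\tau^2k/n,
$$

which is enough.

Suppose that $s\le m$. Draw $y_1,\dots,y_s$ independently from $p$. Put $S=\sum_t(g(a,y_t)-g(b,y_t))$ and $Z=S-\mathbb ES$. Then

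$$
\mathbb EZ^2=sv,\qquad \mathbb EZ^4\le3s^2v^2+4\tau^2sv\le4s^2v^2.
$$

By the triangle inequality and Hölder's inequality,

$$
2\,\mathbb E|S|\ge\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt{sv}}2\ge8\tau .
$$

The better of the two total gains equals their average plus $|S|/2$. No trader has expected gain above $s\,g(a^*(p),p)$. Hence

$$
\tau\ge r_m(a,b)\ge\tfrac12\mathbb E|S|-\tfrac12s\bar e\ge2\tau-\tfrac12s\bar e .
$$

So $\bar e\ge2\tau/s$, and therefore $v\le129\tau\bar e$. $\triangle$

To finish the proof of the theorem, fix a strategy of *Trader* and a tree of depth $k$ attaining (1). Put $m=\lfloor n/k\rfloor$.

At a node $(x,a,b)$, *Market* repeats the signal $x$. In at most $m$ rounds it forces, against one of $a$ and $b$, a regret of at least $r_m(a,b)$ minus an arbitrarily small amount. It then follows the edge carrying that position.

The play lasts at most $n$ rounds, and one $f\in\mathcal F$ agrees with all the chosen edges. So $R_n\ge k\min r_m(a,b)$, where the minimum is over the nodes. Lemma 4 gives (8). $\triangle$

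For a class with infinitely many values, let $B_n\subseteq A$ be a finite $1/n$-net for $\Delta$. Choose $[a]\in B_n$ with $\Delta(a,[a])\le1/n$, and let $\mathcal F_n=\{x\mapsto[f(x)]:f\in\mathcal F\}$. Then $|R_n(\mathcal F)-R_n(\mathcal F_n)|\le1$.

**Corollary 1.** *If the game is $\kappa$-regular on $A$, then every class satisfies*

$$
\frac{H_n(\mathcal F_n)}{129\kappa}-1\ \le\ R_n(\mathcal F)\ \le\ C\,H_n(\mathcal F_n)\ln^2n\,\ln(n|B_n|)+1 .
$$

In a fixed trading game with $d$ stocks, $\ln|B_n|=O(d\ln n)$. Apart from the additive constants, the two bounds then differ by a factor $O(d\ln^3n)$, whatever the class.

## 5. Universal optimality

Suppose that every position is used at every signal by some member of the class. This holds, for example, when the class contains the constant strategies. Then the process $D$ is not needed, and different traders can share their forecasts.

**Theorem 3.** *Let $Y$ be finite. For $i=1,2,\dots$, let $(A_i,Y,g_i)$ be a game that is $\kappa_i$-regular on $A_i$, with best response $a_i^*$ and $1/n$-nets $B_{i,n}$. Let $\mathcal F^i$ be a class with $\mathcal F^i(x)=A_i$ for all $x$.*

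*There is one strategy of Forecaster with the following property. Against any Market and for any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $i$ and all $n\ge2$,*

$$
\begin{aligned}
&\sup_{f\in\mathcal F^i}\sum_{t\le n}\bigl(g_i(f(x_t),y_t)-g_i(a^*_i(p_t),y_t)\bigr)\\
&\qquad\le C\kappa_i\bigl(R_n(\mathcal F^i)+1\bigr)\ln n\,\Bigl(\ln n\,\ln(n|B_{i,n}|)+\ln\frac i\delta\Bigr).
\end{aligned}
$$

*Proof.* For each $i$ and $n$, apply Theorem 1 to the rounded class $\mathcal F^i_n$ with $a_t^0=[a_i^*(p_t)]$. This position belongs to $\mathcal F_n^i(x_t)$, and $e_{p_t}(a_t^0)\le1/n$, so we may take $\epsilon=1/n$. Let $M^{i,n}$ be the resulting test.

Rounding changes each gain by at most $1/n$. By (5), the regret of trader $i$ after $n$ rounds is at most

$$
4+30J^2\Lambda H+8JH\ln^+M^{i,n}_n .
$$

Here $H=H_n(\mathcal F_n^i)\le129\kappa_i(R_n(\mathcal F^i)+1)$ by Corollary 1.

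The sum $M=\sum_{i\ge1,\,n\ge2}M^{i,n}/(2i^2n^2)$ has $M_0\le1$ and satisfies the test inequality. It is finite on every history because the forecasts have full support. By Lemma 1, *Forecaster* can ensure that $\sup_sM_s\le2/\delta$ with probability at least $1-\delta$. On this event $M_n^{i,n}\le4i^2n^2/\delta$ for all $i$ and $n$. $\triangle$

Each trader simply maximizes his expected gain under the public forecast. He does not use the signal, the horizon, or the class with which he is compared.

## 6. Competing with portfolio strategies

Now a position is a probability vector $a$ on $d\ge2$ stocks. The outcome is a nonzero vector $z\ge0$ of price relatives, and the gain is $\ln(a\cdot z)$. *Trader* uses strictly positive portfolios, while the members of $\mathcal F$ may have zero coordinates.

This gain is unbounded, and (4) does not hold uniformly near the boundary of the simplex. So Theorem 2 does not apply.

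An *ordered tree* has nodes $(x,i,a,b)$ with $1\le i\le d$ and $0\le a<b\le1$. It is shattered if, for every path, some $f\in\mathcal F$ has $f_i(x)\le a$ at each left turn and $f_i(x)\ge b$ at each right turn. With $\rho_m$ as in (2), put

$$
\Gamma_n=\max_{1\le k\le n}\ \ \sup_{\substack{\text{ordered trees of depth }k\\ \text{shattered by }\mathcal F}}\ \ k\min_{\text{nodes}}\rho_{n/k}(a,b),
$$

where an empty supremum is $0$.

We have $\Gamma_{dn}\le d\,\Gamma_n$. For $k\le n$ this follows from $\rho_{dn/k}\le d\rho_{n/k}$. For $k>n$, cut the tree at depth $n$ and use $k\rho_{dn/k}\le dn\rho_1$.

**Theorem 4.** *For every class of portfolio strategies,*

$$
\frac{\Gamma_n}{C\ln n}-C\ \le\ R_n(\mathcal F)\ \le\ C(\Gamma_{dn}+1)\ln^2(dn).
$$

*The same bounds hold for sequential prediction of $d$ outcomes under logarithmic loss.*

We shall use the following consequence of (2). If $1\le k\le N$ and $m\le N/k$, then

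$$
|a-a'|\le N^{-2}\quad\Longrightarrow\quad|\rho_m(a,b)-\rho_m(a',b)|\le1/k. \tag{9}
$$

We also need a standard estimate, whose proof we include.

**Lemma 5.** *For an integer $m\ge1$, the total variation distance between $\mathrm{Bin}(m,a)$ and $\mathrm{Bin}(m,b)$ is at least $\frac2{21}\rho_m(a,b)$.*

*Proof.* Let $a<b$ and $s=\max\{1,\sqrt{ma}\}$. Let $\phi$ be the projection onto the interval $[(m-1)a-3s,\ (m-1)a+3s+1]$, whose length is at most $7s$. For $W\sim\mathrm{Bin}(m-1,\theta)$,

$$
\frac{d}{d\theta}\,\mathbb E\,\phi(\mathrm{Bin}(m,\theta))=m\,\mathbb E\bigl(\phi(W+1)-\phi(W)\bigr)\ge m\Pr\{|W-(m-1)a|\le3s\}.
$$

For $a\le\theta\le a+s/m$ we have $\mathbb E(W-(m-1)a)^2\le m\theta+s^2\le3s^2$, so the probability is at least $2/3$. Integrate over $[a,b]$ and divide by $7s$. The distance is at least $\frac2{21}\min\{1,m(b-a)/s\}$, and this minimum is at least $\rho_m(a,b)$. $\triangle$

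*Proof of Theorem 4.* We first recall the reduction to logarithmic loss, which is the case where $z$ is a unit vector (Cover and Ordentlich, 1996). Suppose that a deterministic forecaster ensures

$$
\prod_{t\le s}p_t(y_t)\ge e^{-R}\prod_{t\le s}f_{y_t}(x_t)
$$

for all $s\le n$, all sequences and all $f\in\mathcal F$. Then

$$
\sum_{y_1,\dots,y_s}\ \prod_{t\le s}p_t(y_t)\,z_{t,y_t}
$$

is the wealth of a self-financing strategy, and it is at least $e^{-R}\prod_t(f(x_t)\cdot z_t)$. So the two problems have the same value.

*Upper bound.* Let $Y=\{1,\dots,d\}$, and put

$$
N=dn,\quad J=\lceil\log_2N\rceil,\quad\Lambda=\ln(N^3+1),\quad\Gamma=\Gamma_N+1,\quad\lambda=\Gamma/N .
$$

Regard $f$ as a real function of $(x,i)$, and round its values upward to $\{N^{-2},2N^{-2},\dots,1\}$. Each round supplies the $d$ signals $(x_t,1),\dots,(x_t,d)$, so there are $N$ signals in all.

Put $k_j=\min\{2^j,N\}$ and $\tau_j=\Gamma/k_j$. Call a pair heavy at level $j$ if $\rho_{N/k_j}(a,b)>\tau_j$. Suppose that the rounded class shattered a tree of depth $k_j$ with heavy pairs $a<b$. Replacing each $b$ by $b-N^{-2}$ would give an ordered tree shattered by $\mathcal F$. By (9), this would contradict the definition of $\Gamma_N$. So Lemma 2 applies, and there are at most $\exp(2^{j+1}\Lambda)$ chains of level $j$.

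Fix a chain, a round and a coordinate $i$. Let $[u_j,v_j]$ be the convex hull of $S^0\cap\dots\cap S^j$. Starting from $a_i^{-1}=p(i)$, define $a_i^j$ as follows.

- If the hull is empty, or the coordinate was frozen at an earlier level, put $a_i^j=a_i^{j-1}$.
- Otherwise, if $v_j-u_j\le2\lambda$, put $a_i^j=v_j$ and freeze the coordinate.
- Otherwise, let $a_i^j$ be the point of $[u_j,v_j]$ nearest to $p(i)$.

In all cases $a_i^{j-1}$ lies between $p(i)$ and $a_i^j$. For a positive vector $a$, define $G(a,y)=\ln a_y-\sum_ia_i$, and put

$$
\xi^j=G(a^j,y)-G(a^{j-1},y).
$$

Take $\sigma=8\Gamma$, and write $\eta=1/\sigma_j$ and $w_i=\ln(a_i^j/a_i^{j-1})$. The inequality $\ln u\le u-1$ gives

$$
\begin{aligned}
\ln\mathbb E_pe^{\eta\xi^j}&\le\sum_i\Bigl(p(i)(e^{\eta w_i}-1)-\eta(a_i^j-a_i^{j-1})\Bigr)\\
&\le\sum_ia_i^{j-1}\bigl(e^{\eta w_i}-1-\eta(e^{w_i}-1)\bigr).
\end{aligned} \tag{10}
$$

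The second step uses $(p(i)-a_i^{j-1})w_i\le0$. If $\eta\le1$, every term of the last sum is nonpositive by Bernoulli's inequality.

Suppose that $\eta>1$. Then $j\ge1$, and $\tau=\tau_{j-1}=\sigma_j/4$ is less than $1/4$. Consider a coordinate with $w_i\ne0$. Its hull $[u,v]$ at level $j-1$ contains both $a_i^{j-1}$ and $a_i^j$, and $v-u>2\lambda$.

For $m=N/k_{j-1}=\tau/\lambda$ we have $\rho_m(u,v)\le\tau$. The first two entries in (2) exceed $\tau$. Hence $\delta=\sqrt v-\sqrt u$ satisfies $\delta^2\le\tau\lambda$. Also $\lambda<(v-u)/2\le\delta\sqrt v$, so $\delta/\sqrt v\le\delta^2/\lambda\le\tau$. It follows that

$$
|w_i|\le-2\ln(1-\delta/\sqrt v)\le4\delta/\sqrt v\le\sigma_j .
$$

Since $|\eta w_i|\le1$ and $e^{w_i}-1\ge w_i$, the $i$th term of (10) is at most

$$
v\eta^2w_i^2\le16\eta^2\delta^2\le4\eta\lambda .
$$

Thus Lemma 3 applies to $\zeta^j=\xi^j-4d\lambda$.

Choose a chain that contains the rounded values of $f$. At level $J$ we have $\rho_1(u_J,v_J)\le\lambda$, which implies $v_J-u_J\le2\lambda$. Every coordinate is therefore frozen, and $0\le a_i^J-f_i(x)\le3\lambda$. Consequently,

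$$
\ln\frac{f_y(x)}{p(y)}=G(f(x),y)-G(p,y)\le\sum_{j=0}^J\xi^j+3d\lambda .
$$

Since $nd\lambda=\Gamma$, Lemma 3 gives, for all $s\le n$ and $f\in\mathcal F$,

$$
\sum_{t\le s}\ln\frac{f_{y_t}(x_t)}{p_t(y_t)}\le C\Gamma\,(\ln^2N+\ln^+M_s). \tag{11}
$$

Lemma 1 ensures $\mathbb EM_s\le2$. Replace $p_t$ by its mean over *Forecaster*'s randomization. By concavity of the logarithm, this deterministic forecaster has the stated regret.

*Lower bound.* Fix a shattered ordered tree of depth $k$ with $\rho_{n/k}\ge\tau$ at all nodes. Assign to each leaf a function realizing its path. Put $m=\lfloor n/k\rfloor$, so that $\rho_m\ge\tau/2$ at all nodes.

Divide $[0,1]$ into $n^2$ cells of length $\epsilon=n^{-2}$. Represent the cell $[u,u+\epsilon]$ by its point $c=u/(1-\epsilon)$. Every $a$ in this cell satisfies

$$
a\ge(1-\epsilon)c,\qquad1-a\ge(1-\epsilon)(1-c). \tag{12}
$$

*Market* descends the tree while keeping a set of surviving leaves, initially all of them. Let $(x,i,a,b)$ be the current node. If one subtree holds more than $3/4$ of the survivors, *Market* moves there without playing and discards the other leaves.

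Otherwise, on each side it finds the cell containing $f_i(x)$ for the largest number of survivors. By (9), the representatives $c,c'$ of these cells satisfy $\rho_m(c,c')\ge\tau/2-2/k$. *Market* now plays a block of $m$ rounds with the signal $x$. In each round, $z$ is the indicator either of $\{i\}$ or of its complement.

*Trader*'s wealth factors for this block form a probability distribution $Q$ on $\{0,1\}^m$. Let $P$ and $P'$ be the Bernoulli product distributions with parameters $c$ and $c'$. The sum of $\max\{P,P'\}$ over all sequences is $1+\mathrm{TV}(P,P')$. By Lemma 5, some sequence therefore has

$$
\ln\frac{\max\{P,P'\}}Q\ge\ln\bigl(1+\mathrm{TV}(P,P')\bigr)\ge\frac{\rho_m(c,c')}{21}.
$$

*Market* plays this sequence, moves to the side with the larger likelihood, and keeps the survivors in the cell chosen on that side.

To count the blocks, consider the fraction of leaves of the current subtree that survive. It starts at $1$ and never exceeds $1$. A move without play multiplies it by at least $3/2$. A block multiplies it by at least $1/(2n^2)$. The number $l$ of blocks thus satisfies $(3/2)^{k-l}\le(2n^2)^l$, that is,

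$$
l\ge k\,\frac{\ln(3/2)}{\ln(3n^2)} .
$$

The function at the final leaf has its values in all the winning cells. By (12), the regret against it is at least

$$
\frac l{21}\max\Bigl\{0,\frac\tau2-\frac2k\Bigr\}+n\ln(1-\epsilon)\ \ge\ \frac{k\tau}{C\ln n}-C .
$$

Taking the supremum over trees completes the proof. $\triangle$

The tests in (11) can be added to the mixture in Theorem 3. The same forecasts are then also nearly minimax under logarithmic loss for any countable family of classes.

## 7. Examples

In this section $\asymp$ means equality up to factors that depend only on the fixed parameters of the example.

**One stock with an arbitrary convex cost.** Let $g(a,y)=ay-\psi(a)$, as in Section 2, and put

$$
\phi(a,b)=\psi(a)+\psi(b)-2\psi\bigl(\tfrac{a+b}2\bigr).
$$

Every forecast has $v_p(a,b)\le(a-b)^2$ and $e_p(a)+e_p(b)\ge\phi(a,b)$. Take a forecast on $\{-1,1\}$ whose mean is a subgradient of $\psi$ at the midpoint. It gives equality in the second bound, and $v_p(a,b)\ge(1-\gamma^2)(a-b)^2$. Since $\phi\le|a-b|$ and $\Delta\le2|a-b|$, we obtain

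$$
h_m(a,b)\asymp\min\Bigl\{\sqrt m\,|a-b|,\ \frac{(a-b)^2}{\phi(a,b)}\Bigr\},
$$

where the second entry is infinite if $\phi(a,b)=0$. Corollary 1 now gives the minimax rate for every class. The cost may have kinks, flat pieces or singular curvature.

**Portfolios beyond the entropy bounds.** Let $1\le\beta\le2$. Let $\mathcal F$ consist of the portfolios $(\varphi^\beta,1-\varphi^\beta)$, where $\varphi:[0,1]^q\to[0,1/2]$ is 1-Lipschitz in the maximum norm.

**Proposition 1.** *Up to logarithmic factors, $R_n(\mathcal F)$ equals $n^\theta$, where*

$$
\theta=\max\Bigl\{\frac q{q+\beta},\ 1-\frac1q\Bigr\}.
$$

*Proof.* By Theorem 4 it suffices to show that $\Gamma_n\asymp n^\theta$.

Each node of a shattered ordered tree of depth $k$ corresponds to two thresholds for $\varphi$. Let $s-\delta$ and $s$ be the thresholds at a node with the smallest gap. The $2^k$ functions at the leaves are $\delta$-separated in the uniform norm. The logarithm of the packing number of the Lipschitz class is $O(\delta^{-q})$ (Kolmogorov and Tikhomirov, 1959). Hence $\delta=O(k^{-1/q})$.

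If this node concerns the first stock, then

$$
b-a\le2s^{\beta-1}\delta,\qquad\sqrt b-\sqrt a\le2s^{\beta/2-1}\delta .
$$

Take the geometric mean of the last two entries of (2) with weights $2/\beta-1$ and $2-2/\beta$. This gives $\rho_m\le2m^{1/\beta}\delta$. If the node concerns the second stock, then $a\ge1/2$ and $\rho_m\le2\sqrt m\,\delta\le2m^{1/\beta}\delta$. Therefore

$$
\Gamma_n=O\Bigl(\max_{k\le n}\min\{k,\ k^{1-1/q}(n/k)^{1/\beta}\}\Bigr)=O(n^\theta).
$$

Conversely, take $k$ signals separated by at least $\delta=k^{-1/q}/4$. For $s\in\{0,1/4\}$, every assignment of the values $s$ and $s+\delta$ to these signals extends to an admissible $\varphi$. The choice $s=0$, $k=\lceil n^{q/(q+\beta)}\rceil$ gives the first exponent. The choice $s=1/4$, $k=n$ gives the second. $\triangle$

For $\beta=1$ this recovers the exponent $q/(q+1)$ of Bilodeau et al. (2020).

For $q=3$ and $\beta=3/2$, the uniform entropy at scale $\epsilon$ has order $\epsilon^{-3}$, and the entropy of square roots has order $\epsilon^{-4}$. The upper bounds of Bilodeau et al. (2020) and Jia et al. (2025a) both give $n^{3/4}$. The true rate is $n^{2/3}$.

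Even the two entropy exponents together do not determine the rate. Take disjoint groups of $64^j$ signals, $j\ge2$. On the $j$th group, let $f_1$ take the values $2^{-j}$ and $2^{-j}+4^{-j}$ arbitrarily. The gaps are $4^{-j}$, and the gaps between square roots have order $2^{-3j/2}$. So the two entropies again have orders $\epsilon^{-3}$ and $\epsilon^{-4}$. However, for $n=128^j$, the choice $k=64^j$ gives $\Gamma_n\ge n^{5/7}/3$.

**A game that is not regular.** Let $A=[-1,1]^2$ and $Y=\{-1,1\}$, and consider the concave gain

$$
g((u,w),y)=uy-\max\{wy,0\}.
$$

Let $X$ be infinite. Let $\mathcal F$ consist of the strategies $(u,w(x))$, where $u\in\{-1,1\}$ is constant and $w:X\to\{-1,1\}$ is arbitrary.

Here $R_n\asymp\sqrt n$. For the lower bound, use distinct signals and fair coin tosses. For the upper bound, play $w=0$ and learn $u$ as in a problem with two experts. On the other hand, the pair $(1,1),(1,-1)$ gives $H_n\ge n$. So (8) fails for every $\kappa$.

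Replacing $h_m$ by the exact regret of a block does not repair the formula, even if more than two positions are allowed at a node. Positions with the same $u$ have regret $0$, so at most one block on a path contributes.

That block contributes only $O(1)$. Suppose that the rarer outcome occurs $l$ times in $s$ rounds. Each of the four constant positions then gains at most $s-3l$. The randomized weighted majority algorithm (Littlestone and Warmuth, 1994) predicts $y$ with at most $\frac32l+O(1)$ expected mistakes. With $w=0$, it gains at least $s-3l-O(1)$.

## 8. Conclusion

In regular games, and for portfolios with a fixed number of stocks, the minimax regret against any class of stationary strategies is determined up to logarithmic factors by trees of two-position comparisons. Best response to calibrated forecasts attains this regret in regular games and under logarithmic loss. The portfolio strategy is obtained from the same forecasts by the usual reduction.

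The results have limits. The tests can have exponentially many components, and we make no claim of computational efficiency. We have not optimized the logarithmic factors, and the portfolio bounds can differ by a further factor $d$. The last example shows that a formula valid in all games would need more information about the class than the regrets of separate blocks.

## References

S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

B. Bilodeau, D. J. Foster, D. M. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. *ICML*, 2020.

N. Cesa-Bianchi, G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* 43, 2001.

A. Chernov, V. Vovk. Prediction with expert evaluators' advice. *ALT*, 2009.

T. M. Cover. Universal portfolios. *Mathematical Finance* 1, 1991.

T. M. Cover, E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inform. Theory* 42, 1996.

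A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR* 16, 2015.

A. P. Dawid. The well-calibrated Bayesian. *JASA* 77, 1982.

T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. *JMLR* 16, 2015.

D. P. Foster, R. Vohra. Asymptotic calibration. *Biometrika* 85, 1998.

R. Frongillo, H. Luo, N. A. Mehta, J. Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026.

Z. Jia, Y. Polyanskiy, A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. *COLT*, 2025a.

Z. Jia, Y. Polyanskiy, A. Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. Preprint, 2025b.

S. Kakade, D. P. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004.

A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

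N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.

N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.

J. Liu, H. Luo, L. J. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.

Z. Liu, I. Attias, D. M. Roy. Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. *NeurIPS*, 2024.

G. Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.

D. Oakes. Self-calibrating priors do not exist. *JASA* 80, 1985.

A. Rakhlin, K. Sridharan. Online nonparametric regression. *COLT*, 2014.

A. Rakhlin, K. Sridharan. Online nonparametric regression with general loss functions. Preprint, 2015a.

A. Rakhlin, K. Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. Preprint, 2015b.

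A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR* 16, 2015.

V. Raman, U. Subedi, A. Tewari. A unified theory of supervised online learnability. *ALT*, 2025.

Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission* 23, 1987.

V. Vovk, G. Shafer. Good randomized sequential probability forecasting is always possible. *J. Royal Statist. Soc. B* 67, 2005.

V. V. V'yugin, V. G. Trunov. Universal algorithm for online trading based on the method of calibration. arXiv:1205.3767, 2012.
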